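\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\E}{\mathbf{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Analysis of Dual-Free SDCA with Arbitrary Sampling\\ and Non-convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two linear convergence theorems of Csiba and Richt\'arik [06/2015] for dual-free SDCA with arbitrary sampling. The potential in these theorems is a squared norm of the error in the pseudo-dual variables, and the stepsize rule bounds the second moment of the step in the same norm. Expanding one square then covers convex and non-convex losses together, leaving a one-line check for each. The samplings, potentials, stepsizes and rates are those of the original theorems. We also show that a constant inside the logarithm of the original iteration bounds is incorrect for unnormalized data, and we correct it.
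\end{abstract}

\section{Introduction}

Linear predictors are commonly trained by regularized empirical risk minimization (ERM). For data matrices $A_1,\dots,A_n\in\R^{d\times m}$, differentiable losses $\phi_1,\dots,\phi_n:\R^m\to\R$ and $\lambda>0$, the task is to solve
\begin{equation}\label{eq:P}
\min_{w\in\R^d}\left[P(w):=f(w)+\frac{\lambda}{2}\|w\|^2\right],\qquad f(w):=\frac1n\sum_{i=1}^n\phi_i(A_i^\top w).
\end{equation}
The average loss $f$ will always be convex, so $P$ has a unique minimizer $w^*$.

A function is \emph{$l$-smooth} if its gradient is $l$-Lipschitz. As in \cite{CR}, the regularity of the losses is described by constants $l_i,L_i>0$, $i\in[n]:=\{1,\dots,n\}$, such that
\begin{align}
\|\nabla\phi_i(y)-\nabla\phi_i(y')\|&\le l_i\|y-y'\| &&\text{for all } y,y'\in\R^m,\label{eq:l}\\
\|\nabla\phi_i(A_i^\top w)-\nabla\phi_i(A_i^\top w')\|&\le L_i\|w-w'\| &&\text{for all } w,w'\in\R^d.\label{eq:L}
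\end{align}
We write $M$ for any number such that $P$ is $(M+\lambda)$-smooth. By \eqref{eq:L} and the triangle inequality, $M=\frac1n\sum_i\|A_i\|L_i$ is always a valid choice. If $\|A_i\|\le1$ for all $i$, then so is $M=L:=\max_iL_i$.

\subsection{Background}

SDCA \cite{SDCA} and its arbitrary sampling counterpart QUARTZ \cite{Quartz} are analyzed through the Fenchel dual of \eqref{eq:P}, which requires every loss to be convex. Shalev-Shwartz \cite{SS15} introduced a dual-free variant which needs only the average loss to be convex, and Csiba and Richt\'arik \cite{CR} extended it to arbitrary sampling. Later work covers unregularized objectives \cite{SS16}, adaptive probabilities \cite{HTT} and a decentralized version \cite{HBM}.

The proofs in \cite{CR,SS16} follow the plan of \cite{SS15}. One recursion is derived for the pseudo-dual variables $\alpha_i$, whose update is viewed as a convex combination. A second is derived for $w$, whose update is viewed as a stochastic gradient step on $P$. The two are combined, and the remaining terms are compared with $P(w)-P(w^*)$, separately for convex and non-convex losses.

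The analysis closest to ours is that of Hu, Seiler and Rantzer \cite{HSR}, who treat one uniformly sampled example per iteration, with $A_i=I$ and a common smoothness constant. They already take $\alpha$ as the only state, use a quadratic form in $\alpha-\alpha^*$ as the potential, and describe both kinds of losses by inequalities on gradients alone. Their certificate is a $2n\times2n$ linear matrix inequality. They reduce it to two $2\times2$ inequalities using the symmetry between examples, and then solve these for suitable multipliers. This symmetry is absent for general data and samplings.

\subsection{Contributions}

We prove both theorems of \cite{CR} by \emph{one computation}. As in \cite{HSR}, we follow only $\alpha$. The key observation is that the stepsize rule of \cite{CR} is a \emph{second moment bound} for the step, in the norm defined by the potential itself; see \eqref{eq:moment}. The classical argument of stochastic approximation \cite{RM}, which expands the squared distance after an unbiased step, then applies directly.

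In comparison with \cite{CR}, we need neither the two recursions and the convex combination identity behind them (Lemma~3 there), nor the bound on gradient differences by the suboptimality (Lemma~4 there), nor the strong convexity inequalities for $P$. Values of $P$ appear only when the decay of the potential is converted into an iteration count. In comparison with \cite{HSR}, we need no matrix inequality, multipliers or symmetry.

Apart from the first-order characterizations of convexity, we quote a single fact \cite[Lemma~1.2.3]{Nesterov}: every $l$-smooth function $\psi$ satisfies
\begin{equation}\label{eq:descent}
\psi(y+u)\le\psi(y)+\nabla\psi(y)^\top u+\frac l2\|u\|^2\qquad\text{for all } y,u.
\end{equation}

\section{Algorithm}

Let $\hat S$ be a \emph{sampling}, that is, a random subset of $[n]$. Its distribution is arbitrary, provided that $p_i:=\Prob(i\in\hat S)>0$ for every $i$. Algorithm~\ref{alg} is the method of \cite{CR}.

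\begin{algorithm}[h]
\caption{dfSDCA \cite{CR}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} sampling $\hat S$, stepsize $\theta>0$, vectors $\alpha_1^{(0)},\dots,\alpha_n^{(0)}\in\R^m$
\State $w^{(0)}=\frac1{\lambda n}\sum_{i=1}^nA_i\alpha_i^{(0)}$
\For{$t=1,2,\dots$}
\State Draw an independent copy $S_t$ of $\hat S$
\State $\alpha_i^{(t)}=\alpha_i^{(t-1)}-\frac{\theta}{p_i}\big(\alpha_i^{(t-1)}+\nabla\phi_i(A_i^\top w^{(t-1)})\big)$ for $i\in S_t$, and $\alpha_i^{(t)}=\alpha_i^{(t-1)}$ for $i\notin S_t$
\State $w^{(t)}=w^{(t-1)}+\frac1{\lambda n}\sum_{i\in S_t}A_i\big(\alpha_i^{(t)}-\alpha_i^{(t-1)}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\alpha_i^*:=-\nabla\phi_i(A_i^\top w^*)$. The update of $w$ and the equation $\nabla P(w^*)=0$ give, respectively,
\begin{equation}\label{eq:rel}
w^{(t)}=\frac1{\lambda n}\sum_{i=1}^nA_i\alpha_i^{(t)}\qquad\text{and}\qquad w^*=\frac1{\lambda n}\sum_{i=1}^nA_i\alpha_i^*.
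\end{equation}

\section{Main Results}

As in \cite{CR}, let $v_1,\dots,v_n>0$ be any numbers satisfying the expected separable overapproximation inequality \cite{PCDM,ESO}
\begin{equation}\label{eq:ESO}
\E\Bigg[\bigg\|\sum_{i\in\hat S}A_ih_i\bigg\|^2\Bigg]\le\sum_{i=1}^np_iv_i\|h_i\|^2\qquad\text{for all } h_1,\dots,h_n\in\R^m.
\end{equation}
The next two results are Theorems~1 and~2 of \cite{CR}, with two corrections to their wording which are shown to be necessary in Section~\ref{sec:examples}.

\subsection{Non-convex loss functions}

When the individual losses may be non-convex, progress is measured by
\[
D^{(t)}:=\frac\lambda2\|w^{(t)}-w^*\|^2+\frac{\lambda}{2n}\sum_{i=1}^n\frac{1}{L_i^2}\|\alpha_i^{(t)}-\alpha_i^*\|^2.
\]

\begin{theorem}\label{thm:nonconvex}
Let $f$ be convex, let \eqref{eq:L} hold, and let
\begin{equation}\label{eq:theta1}
0<\theta\le\min_i\frac{p_in\lambda^2}{L_i^2v_i+n\lambda^2}.
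\end{equation}
Then $\E[D^{(t)}]\le(1-\theta)^tD^{(0)}\le e^{-\theta t}D^{(0)}$ for all $t\ge0$. For the largest $\theta$ allowed by \eqref{eq:theta1} and any $\epsilon>0$,
\[
T\ge\max_i\left(\frac1{p_i}+\frac{L_i^2v_i}{\lambda^2p_in}\right)\log\left(\frac{(M+\lambda)D^{(0)}}{\lambda\epsilon}\right)
\quad\Rightarrow\quad\E[P(w^{(T)})-P(w^*)]\le\epsilon.
\]
\end{theorem}

\subsection{Convex loss functions}

When every loss is convex, progress is measured by
\[
E^{(t)}:=\frac\lambda2\|w^{(t)}-w^*\|^2+\frac{1}{2n}\sum_{i=1}^n\frac{1}{l_i}\|\alpha_i^{(t)}-\alpha_i^*\|^2.
\]

\begin{theorem}\label{thm:convex}
Let every $\phi_i$ be convex, let \eqref{eq:l} hold, and let
\begin{equation}\label{eq:theta2}
0<\theta\le\min_i\frac{p_in\lambda}{l_iv_i+n\lambda}.
\end{equation}
Then $\E[E^{(t)}]\le(1-\theta)^tE^{(0)}\le e^{-\theta t}E^{(0)}$ for all $t\ge0$. For the largest $\theta$ allowed by \eqref{eq:theta2} and any $\epsilon>0$,
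\[
T\ge\max_i\left(\frac1{p_i}+\frac{l_iv_i}{\lambda p_in}\right)\log\left(\frac{(M+\lambda)E^{(0)}}{\lambda\epsilon}\right)
\quad\Rightarrow\quad\E[P(w^{(T)})-P(w^*)]\le\epsilon.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

This section explains the two places where our statements differ from those printed in \cite{CR}. The proofs do not depend on it.

\paragraph{The average loss:} In \cite{CR} the function assumed convex is written as $\frac1n\sum_i\phi_i$. The proof there uses the convexity of $f$, and the hypothesis has to be read in this way. Indeed, take $n=2$, $d=m=\lambda=1$, $A_1=1$, $A_2=2$ and $\phi_1(y)=-\phi_2(y)=y^2$. Then $\phi_1+\phi_2=0$ is convex, but $P(w)=-w^2$ has no minimizer.

\paragraph{The constant in the logarithm:} The iteration bounds in \cite{CR} have $L$ in place of $M$, on the grounds that $P$ is $(L+\lambda)$-smooth. Whenever this is true, for instance under the normalization $\max_i\|A_i\|=1$ used in the experiments there, the choice $M=L$ gives exactly those bounds.

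For general data, both bounds are false with $L$. Take $n=d=2$, $m=\lambda=1$, $A_i=100e_i$ and $\phi_i(y)=y^2/200$, where $e_1,e_2$ is the standard basis, and sample one example uniformly. Then
\[
l_i=\tfrac1{100},\qquad L_i=L=1,\qquad v_i=10^4,\qquad P(w)=\tfrac{51}2\|w\|^2,\qquad w^*=0,\qquad \alpha^*=0.
\]
Start from $\alpha_1^{(0)}=\alpha_2^{(0)}=1/50$, so that $w^{(0)}=(1,1)$, $D^{(0)}=1.0002$ and $E^{(0)}=1.02$. Choose $\epsilon=2e^{-\theta}D^{(0)}$ in Theorem~\ref{thm:nonconvex}, or $\epsilon=2e^{-\theta}E^{(0)}$ in Theorem~\ref{thm:convex}. In either case $\epsilon<3$, and with $L$ in place of $M$ the condition on $T$ reads $T\ge1$. However, one coordinate of $w^{(1)}$ still equals $1$, so $P(w^{(1)})-P(w^*)\ge51/2>\epsilon$.

\section{Proofs}

Let $c_i:=L_i^2/\lambda$ for Theorem~\ref{thm:nonconvex} and $c_i:=l_i$ for Theorem~\ref{thm:convex}. Both \eqref{eq:theta1} and \eqref{eq:theta2} then say that $\theta>0$ and
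\begin{equation}\label{eq:theta}
\frac{\theta}{p_i}\left(\frac{v_i}{\lambda n}+\frac1{c_i}\right)\le\frac1{c_i}\qquad\text{for all } i\in[n].
\end{equation}
In particular, $\theta<1$. For $h,k\in(\R^m)^n$ define
\[
\bar h:=\frac1{\lambda n}\sum_{i=1}^nA_ih_i,\qquad
\langle h,k\rangle:=\frac1n\sum_{i=1}^n\frac{h_i^\top k_i}{c_i},\qquad
|h|^2:=\langle h,h\rangle,\qquad
Q(h):=\lambda\|\bar h\|^2+|h|^2.
\]
By \eqref{eq:rel}, the potential $D^{(t)}$, respectively $E^{(t)}$, equals $\frac12Q(\alpha^{(t)}-\alpha^*)$.

Fix $t\ge1$, let $\E_t$ denote expectation over $S_t$ given the past, and write
\[
w:=w^{(t-1)},\qquad a:=\alpha^{(t-1)}-\alpha^*,\qquad g_i:=\nabla\phi_i(A_i^\top w)-\nabla\phi_i(A_i^\top w^*).
\]
Thus $\bar a=w-w^*$ and $\lambda\bar g=\nabla f(w)-\nabla f(w^*)$.

\begin{lemma}[One step]\label{lem:step}
If \eqref{eq:theta} holds, then
\begin{equation}\label{eq:step}
\E_t\big[Q(\alpha^{(t)}-\alpha^*)\big]\le(1-\theta)Q(a)+\theta\left(|g|^2-\lambda\|\bar a\|^2-2\lambda\bar a^\top\bar g\right).
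\end{equation}
\end{lemma}

\begin{proof}
We have $\alpha^{(t)}-\alpha^*=a-\theta s$, where $s_i=(a_i+g_i)/p_i$ for $i\in S_t$ and $s_i=0$ otherwise. Hence $\E_t[s]=a+g$ and
\begin{equation}\label{eq:moment}
\theta\,\E_t[Q(s)]\overset{\eqref{eq:ESO}}{\le}\frac1n\sum_{i=1}^n\frac{\theta}{p_i}\left(\frac{v_i}{\lambda n}+\frac1{c_i}\right)\|a_i+g_i\|^2\overset{\eqref{eq:theta}}{\le}|a+g|^2.
\end{equation}
Expanding the square therefore gives
\[
\E_t[Q(a-\theta s)]\le Q(a)-2\theta\lambda\,\bar a^\top(\bar a+\bar g)-2\theta\langle a,a+g\rangle+\theta|a+g|^2.
\]
The last two terms add up to $\theta(|g|^2-|a|^2)$. Since $\lambda\|\bar a\|^2+|a|^2=Q(a)$, this is \eqref{eq:step}.
\end{proof}

Both theorems now reduce to the inequality
\begin{equation}\label{eq:key}
|g|^2\le\lambda\|\bar a\|^2+2\lambda\bar a^\top\bar g.
\end{equation}
Indeed, by \eqref{eq:step} and \eqref{eq:key}, each iteration multiplies the expected potential by at most $1-\theta$, which is the first claim. Applying \eqref{eq:descent} to $P$ at $w^*$, we then get
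\[
\E[P(w^{(T)})-P(w^*)]\le\frac{M+\lambda}{2}\,\E\big[\|w^{(T)}-w^*\|^2\big]\le\frac{M+\lambda}{\lambda}\,e^{-\theta T}\cdot\tfrac12Q(\alpha^{(0)}-\alpha^*).
\]
This gives the second claim, because the largest stepsize satisfies $\frac1\theta=\max_i\big(\frac1{p_i}+\frac{c_iv_i}{\lambda p_in}\big)$.

The two terms on the right of \eqref{eq:key} are nonnegative, the second because the gradient of the convex function $f$ is monotone. It is therefore enough to bound $|g|^2$ by one of them.

\subsection{Proof of Theorem~\ref{thm:nonconvex} (non-convex case)}

By \eqref{eq:L}, $\|g_i\|^2/c_i\le\lambda\|\bar a\|^2$ for every $i$. Averaging over $i$ gives $|g|^2\le\lambda\|\bar a\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:convex} (convex case)}

We use the gradient step from the standard proof of co-coercivity \cite[Theorem~2.1.5]{Nesterov}, which also underlies Lemma~4 of \cite{CR}. Fix $i$ and put $y=A_i^\top w$, $y^*=A_i^\top w^*$. The function $\psi(u):=\phi_i(u)-\nabla\phi_i(y^*)^\top u$ is convex and $l_i$-smooth, with $\nabla\psi(y)=g_i$ and $\nabla\psi(y^*)=0$. Using in turn \eqref{eq:descent}, the fact that $y^*$ minimizes $\psi$, and convexity, we get
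\[
\frac{\|g_i\|^2}{2l_i}\le\psi(y)-\psi(y-g_i/l_i)\le\psi(y)-\psi(y^*)\le g_i^\top(y-y^*)=\bar a^\top A_ig_i.
\]
Averaging over $i$ gives $|g|^2\le2\lambda\bar a^\top\bar g$. \qed

\paragraph{Remark.} The full co-coercivity inequality \cite[Theorem~2.1.5]{Nesterov} states that $\|g_i\|^2\le l_i\,g_i^\top(y-y^*)$, so \eqref{eq:key} also holds with $c_i=l_i/2$. Hence Theorem~\ref{thm:convex} remains true with $l_i/2$ in place of $l_i$ in the potential, the stepsize and the iteration bound. This extends to arbitrary data and samplings the larger stepsize found in \cite[Corollary~5]{HSR} for uniform sampling of one example.

\end{document}
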